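# Asymptotic Sampled-Data Stabilization with Control Lyapunov Functions via an Angle Condition on the Zero-Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that decrease a Control Lyapunov Function (CLF) along an Euler model are known to practically stabilize feedback linearizable systems with exponentially stable zero-dynamics. This guarantee allows a residual error at every fixed sample period, and it excludes zero-dynamics that decay slowly. For locally Lipschitz systems in normal form, we determine which continuously differentiable zero-dynamics always allow the error to be removed. The criterion is an angle condition between the zero-dynamics and the gradient of a Lyapunov function, and it is strictly weaker than exponential stability. When it holds and the actuation matrix has constant rank, the minimum-norm controller given by a quadratically constrained quadratic program (QCQP) is locally asymptotically stabilizing under all sufficiently fast sampling. When it fails, we construct a Lipschitz system with the same zero-dynamics that no zero-order hold controller with sample periods bounded below can asymptotically stabilize.

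## I. Introduction

Nonlinear controllers are usually designed in continuous time and run on hardware that holds each input for a positive time. Feedback linearization [2] and the CLF-based programs built on it [3] drive an output to zero and rely on the zero-dynamics to settle the remaining coordinates. A held input generally cannot keep the output at zero while those coordinates move. The resulting output error perturbs the zero-dynamics, and the design succeeds only if they tolerate this perturbation.

Taylor, Dorobantu, Yue, Tabuada, and Ames [1] studied controllers that decrease an output CLF along an Euler model, and proposed selecting the smallest such input with a QCQP. Their main theorem assumes locally exponentially stable zero-dynamics. Combined with the framework of [4], it gives local *practical* stability: the state approaches a ball whose radius vanishes with the sample period. Practical stability of sampled cascades is also treated in [5].

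Several works remove this residual ball. The closest to ours are [6], [7]. In [7], local exponential stability of a continuous time closed loop is transferred to the sampled system, for controllers that vanish at the origin and are Lipschitz uniformly in the sample period. The QCQP controller need not have this regularity. Preservation of exponential stability is also studied in [8], and sufficient conditions for asymptotic stabilization at a positive sample period appear in [9], [10]. Zero-dynamics that are not exponentially stable are treated in continuous time in [11]. We know of no earlier characterization of the zero-dynamics that tolerate a zero-order hold.

This paper contributes two results, both for locally Lipschitz normal forms with continuously differentiable zero-dynamics. First, Theorem 1 replaces exponential stability of the zero-dynamics by a weaker angle condition and concludes asymptotic stability with no residual error. It covers the feedback linearizing controller and, when the actuation matrix has constant rank, the QCQP controller of [1]. The sample periods may vary. Second, Theorem 2 shows that no weaker condition on the zero-dynamics suffices in this class of systems, whatever zero-order hold controller is used, if its sample periods are bounded below. The angle condition itself comes from the theory of gradient-like systems [12], [13]. Our proofs also use a cone estimate of the kind found in center manifold theory and a selection of closed curves in the spirit of the closing lemma [14].

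## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes a positive constant that may change between lines but does not depend on the state or the sample periods. We work directly with the normal form
$$\dot\eta=f(\xi)+g(\xi)u,\qquad \dot z=q(\xi),\tag{1}$$
where $u\in\mathbb R^m$ and $\xi=(\eta,z)$ lies in an open set $\mathcal O\subseteq\mathbb R^\gamma\times\mathbb R^d$ containing the origin. The *zero-dynamics* are $\dot z=q_0(z)\triangleq q(0,z)$.

**Definition 1** (*Plant*). The system (1) is a *plant* if:

1. $f$, $g$, and $q$ are locally Lipschitz;
2. $q_0$ is $C^1$ near the origin and $q_0(0)=0$;
3. there is a controllable pair $(A,B)$ such that $f(\xi)+g(\xi)u=A\eta+Bu'$ has a solution $u$ for every $\xi\in\mathcal O$ and every $u'$.

We use the following converse theorem [15]. Let $F$ be a locally Lipschitz set-valued map with nonempty compact convex values. Suppose the origin is locally asymptotically stable for $\dot z\in F(z)$, with stability and convergence required of all solutions. Then its region of attraction $\Omega$ is open and carries a smooth positive definite function $V$ with compact sublevel sets such that
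$$\langle\nabla V(z),w\rangle\le -V(z)\qquad\text{for all }z\in\Omega,\ w\in F(z).\tag{2}$$

**Definition 2** (*Angle Condition*). The zero-dynamics satisfy the *angle condition* if there are $\theta>0$ and a positive definite $C^1$ function $W$ such that
$$\langle\nabla W(z),q_0(z)\rangle<-\theta\,|\nabla W(z)|\,|q_0(z)|\tag{3}$$
for all $z\ne0$ near the origin.

This condition implies asymptotic stability but prescribes no rate of decay. It expresses robustness to perturbations proportional to the speed of the zero-dynamics:

**Lemma 1.** *The angle condition holds if and only if, for some $\varepsilon>0$, the origin is locally asymptotically stable for the differential inclusion*
$$|\dot z-q_0(z)|\le\varepsilon|q_0(z)|.\tag{4}$$

The next lemma decides the condition in several common cases. Proofs not given in the text are in the appendix.

**Lemma 2.** *Let $J=Dq_0(0)$. The angle condition holds in each of the following cases:*

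1. *The zero-dynamics are locally exponentially stable.*
2. *$q_0=-H(z)\nabla W(z)$, where $H$ is continuous, $H(0)+H(0)^\top\succ0$, and $W$ is $C^1$ and positive definite with an isolated critical point at the origin.*
3. *$q_0=q_k+o(|z|^k)$, where $q_k$ is an asymptotically stable homogeneous polynomial field of degree $k$.*
4. *The zero-dynamics are asymptotically stable, and $J$ has a simple zero eigenvalue with all other eigenvalues in the open left half-plane.*

*The angle condition fails if $J$ has a nonzero purely imaginary eigenvalue.*

## III. Sampled-Data Control

We recall the controllers of [1]. Fix $K$ such that $A_{\rm cl}=A-BK$ is Hurwitz, matrices $P,Q\succ0$ with $A_{\rm cl}^\top P+PA_{\rm cl}=-Q$, and $c\in(0,1)$. Write $\|\eta\|_P^2=\eta^\top P\eta$. The inputs that decrease this CLF along the Euler model form the set
$$\mathcal U_h(\xi)=\big\{u:\ \|\eta+h(f(\xi)+g(\xi)u)\|_P^2\le\|\eta\|_P^2-hc\lambda_{\min}(Q)|\eta|^2\big\}.$$
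We always take $h\le(1-c)\lambda_{\min}(Q)/\lambda_{\max}(A_{\rm cl}^\top PA_{\rm cl})$. Expanding the square then shows that every solution of $f+gu=A_{\rm cl}\eta$ belongs to $\mathcal U_h(\xi)$ [1, Lemma 4]. The optimization-based controller is
$$k_h^{\rm qcqp}(\xi)=\operatorname*{argmin}_{u\in\mathcal U_h(\xi)}|u|^2.\tag{CLF-QCQP}$$

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity, with *periods* $h_k=t_{k+1}-t_k$. A family of controllers $\{k_h\}$ is implemented as $u(t)=k_{h_k}(\xi(t_k))$ on $[t_k,t_{k+1})$.

**Definition 3** (*CLF Families*). A family $\{k_h:\mathcal O\to\mathbb R^m\}$ is a *CLF family* if $k_h(\xi)\in\mathcal U_h(\xi)$ for all $\xi$, and the controllers are bounded on each compact set uniformly for small $h$. It is *regular* if one of the following holds:

- **(R1)** $|f(\xi)+g(\xi)k_h(\xi)|\le C(|\eta|+|q_0(z)|)$ for all $\xi$ near the origin and all small $h$.
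- **(R2)** $g$ has constant rank and $k_h=k_h^{\rm qcqp}$.

*Remark 1.* The boundedness requirement is that of [1, Lemma 1]. Feedback linearizing controllers satisfy (R1). If the zero-dynamics are exponentially stable, so does every CLF family with $|k_h(\xi)|\le C|\xi|$. If $g$ has constant rank, its pseudoinverse $g^\dagger$ is locally Lipschitz and $|k_h^{\rm qcqp}|\le|g^\dagger(A_{\rm cl}\eta-f)|$, so boundedness is automatic in (R2).

*Remark 2.* The QCQP controller need not be Lipschitz uniformly in $h$. For the scalar output dynamics $\dot\eta=z+u$, it returns $-z$ at $(0,z)$ and $0$ at $(-hz,z)$.

The following lemma bounds the error of the Euler model in terms of the speed of the state. Set $\alpha=c\lambda_{\min}(Q)/(2\lambda_{\max}(P))$.

**Lemma 3.** *Consider a CLF family and a compact set $\mathcal C\subset\mathcal O$ that contains $(0,z)$ whenever it contains $(\eta,z)$. For all small $h$ and all $\xi\in\mathcal C$, the solution $\xi(t)$ from $\xi$ with constant input $k_h(\xi)$ exists on $[0,h]$. With $p=f(\xi)+g(\xi)k_h(\xi)$ and $v=q_0(z)$, we have for $t\in[0,h]$:*
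$$\|\eta+tp\|_P\le(1-\alpha t)\|\eta\|_P,\qquad h|p|\le C|\eta|,\tag{5}$$
$$|\xi(t)-\xi-t(p,q(\xi))|\le Ct^2(|p|+|\eta|+|v|),\tag{6}$$
$$|\eta(t)|\le C(|\eta|+h|v|),\qquad |z(t)-z-tv|\le Ch(|\eta|+h|v|).\tag{7}$$

Our estimates will hold on sets of initial states of the following form:

**Definition 4** (*Trapping Cylinder*). Let $V$ be $C^1$ and positive definite on an open neighborhood of $0\in\mathbb R^d$, and let $R,\ell>0$. The set $S=\{\|\eta\|_P\le R\}\times\{V\le\ell\}$ is a *trapping cylinder* if it is a compact subset of $\mathcal O$ and
$$\langle\nabla V,q_0\rangle<0\ \text{ on }\{0<V\le\ell\},\qquad \langle\nabla V,q\rangle<0\ \text{ on }S\cap\{V=\ell\}.$$

*Remark 3.* If the zero-dynamics are asymptotically stable, then (2) gives a trapping cylinder for every $\ell$, with $R$ small. If $\mathcal O$ is the whole space and $\dot z=q(\eta,z)$ is input-to-state stable (ISS) with respect to $\eta$, an ISS Lyapunov function [16] gives trapping cylinders containing any compact set.

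We also record a standard comparison estimate:

**Lemma 4.** *Let $\rho\in\mathcal K_\infty$ and $\lambda>0$. There are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, for all $\mu_1,\mu_2\ge0$, every locally absolutely continuous $x\ge0$ with $\dot x\le-\rho(x)+\mu_1\mathrm e^{-\lambda t}+\mu_2$ satisfies $x(t)\le\beta(x(0)+\mu_1,t)+\chi(\mu_2)$.*

## IV. Stabilization

We first show that sampling excites the output only in proportion to $|q_0(z)|$, which can be much smaller than $|z|$. For the QCQP this requires an argument, because that controller can move $\eta$ by an amount comparable to $|\eta|$ in a single step. Such moves have a preferred direction, and we use this to correct the CLF. A superscript $+$ denotes the exact value after one period $h$.

**Lemma 5.** *Consider a regular CLF family. There are a closed ball $\mathcal C$ about the origin and a constant $C$ with the following property. For every sufficiently small $\bar h$, there is a function $N$ on a neighborhood of $\mathcal C$ with $\frac12\|\eta\|_P\le N(\xi)\le2\|\eta\|_P$ and*
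$$N(\xi^+)\le(1-\alpha h/4)N(\xi)+Ch\bar h\,|q_0(z)|\tag{8}$$
*for all $\xi\in\mathcal C$ and $h\le\bar h$.*

*Proof.* By (5) and (6),
$$\|\eta^+\|_P\le(1-\alpha h)\|\eta\|_P+Ch^2(|p|+|\eta|+|v|).\tag{9}$$
Under (R1), the claim follows with $N=\|\eta\|_P$. Assume (R2), and set
$$b=g^\dagger(f-A_{\rm cl}\eta),\qquad w=k_h^{\rm qcqp}(\xi)+b,$$
so that $p=A_{\rm cl}\eta+gw$. The vector $w$ is the Euclidean projection of $b$ onto the closed convex set
$$\mathcal W=\{w':\|\eta+hA_{\rm cl}\eta+hgw'\|_P\le r\},\qquad r^2=\|\eta\|_P^2-hc\lambda_{\min}(Q)|\eta|^2.$$
Since $0\in\mathcal W$, we have $|w|\le|b|$ and $\langle b,w\rangle\ge0$. Since $b\perp\ker g$ and $\mathcal W+\ker g=\mathcal W$, we have $g^\dagger gw=w$.

First, we show that
$$h|b|\,|gw|^2\le C|\eta|\langle b,w\rangle.\tag{10}$$
We may assume $gw\neq0$, so that $r>0$. Let $\Gamma>0$ satisfy $\|g(\xi)u\|_P\le\Gamma|u|$ on $\mathcal C$. As $0$ and $w$ lie in $\mathcal W$, the parallelogram identity gives
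$$\|\eta+hA_{\rm cl}\eta+hgw/2\|_P\le r-h^2\|gw\|_P^2/(8r).$$
Hence $\mathcal W$ contains the ball about $w/2$ of radius $\varrho=h\|gw\|_P^2/(8r\Gamma)$. Also $\varrho\le|w|/4$, because $h\|gw\|_P\le2r$. The projection inequality $\langle b-w,w'-w\rangle\le0$, applied to all $w'$ in this ball, gives $\langle b-w,w\rangle\ge2\varrho|b-w|$. Therefore
$$\langle b,w\rangle\ge|w|^2+2\varrho|b-w|\ge2\varrho|b|,$$
which proves (10), as $r\le\|\eta\|_P$.

Second, we bound the Euler error. Define
$$\omega=|b|+|\eta|,\qquad a=(g^\dagger)^\top b/\omega,\qquad G=\langle a,gw\rangle=\langle b,w\rangle/\omega\ge0,$$
with $a=0$ and $G=0$ where $\omega=0$. If $|b|\le|\eta|$, then $|gw|\le C|\eta|$. Otherwise (10) gives $(h|gw|)^2\le C|\eta|\,hG$. In both cases, for every $\delta>0$,
$$h|p|\le(\delta+Ch)|\eta|+ChG/\delta.$$
Fixing $\delta$ small and substituting in (9), we obtain a constant $C_1$ with
$$\|\eta^+\|_P\le(1-3\alpha h/4)\|\eta\|_P+C_1h^2G+Ch^2(|\eta|+|v|).\tag{11}$$

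Third, we compare $hG$ with the increment of $\Psi(\xi)=\langle a(\xi),\eta\rangle$. Near $\mathcal C$, the function $a$ is bounded, and $\omega$ and $\omega a$ are Lipschitz. The identity
$$\omega(a-a^+)=(\omega a-\omega^+a^+)+(\omega^+-\omega)a^+$$
and its counterpart with the two points exchanged give
$$\max\{\omega,\omega^+\}\,|a^+-a|\le C|\xi^+-\xi|\le Ch(\omega+|v|).$$
The last step uses (6) and $|p|\le C\omega$. Since $|\eta^+|\le\omega^+$, it follows with (7) that
$$|a^+-a|\,|\eta^+|\le Ch(|\eta^+|+|v|)\le Ch(|\eta|+|v|).$$
By (5) and (6), we also have $|\eta^+-\eta-hgw|\le Ch(|\eta|+|v|)$. Thus
$$\Psi^+-\Psi=\langle a,\eta^+-\eta\rangle+\langle a^+-a,\eta^+\rangle\ge hG-Ch(|\eta|+|v|).\tag{12}$$

Set $N=\|\eta\|_P-C_1\bar h\Psi$. As $|\Psi|\le C|\eta|$, the stated bounds on $N$ hold for small $\bar h$. Since $G\ge0$ and $h\le\bar h$, (11) and (12) give
$$N^+-N\le-\tfrac34\alpha h\|\eta\|_P+Ch\bar h(|\eta|+|v|).$$
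For small $\bar h$, this implies (8). ∎

We now couple this estimate to the zero-dynamics. Part (a) below follows the usual cascade reasoning, as in [5], and contains the practical stability conclusion of [1]. Part (b) is our first main result.

**Theorem 1.** *Consider a plant with asymptotically stable zero-dynamics, a trapping cylinder $S$, and a CLF family.*

*(a) There are $h^*>0$, $\beta\in\mathcal{KL}$, and $\chi\in\mathcal K_\infty$ such that, for every schedule with periods at most $\bar h\le h^*$, every solution starting in $S$ exists for all $t\ge0$ and satisfies*
$$|\xi(t)|\le\beta(|\xi(0)|,t)+\chi(\bar h).$$

*(b) Suppose also that the angle condition holds and the family is regular. Then $h^*$ and $\beta$ can be chosen so that all these solutions satisfy*
$$|\xi(t)|\le\beta(|\xi(0)|,t).$$
*If, in addition, the zero-dynamics are locally exponentially stable, we can take $\beta(r,t)=Cr\mathrm e^{-\lambda t}$ for some $\lambda>0$.*

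*Proof.* (a) By compactness, increasing $R$ to a slightly larger $R'$ gives another trapping cylinder $S'$. If $\xi(t_k)\in S'$, then (5) and (6) give
$$\|\eta(t_k+t)\|_P\le(1-\alpha t)\|\eta(t_k)\|_P+Ct\bar h,\qquad 0\le t\le h_k.$$
As long as the samples lie in $S'$, iteration yields
$$\|\eta(t)\|_P\le \mathrm e^{-\alpha t}\|\eta(0)\|_P+C\bar h/\alpha.\tag{13}$$
For small $h^*$, the right side is less than $R'$. Moreover, $z$ cannot leave $\{V\le\ell\}$, since $\dot V<0$ on $S'\cap\{V=\ell\}$. By induction, the solution stays in $S'$ for all time. There $\dot V\le-\rho(V)+C|\eta|$ for some $\rho\in\mathcal K_\infty$, so (13) and Lemma 4 prove (a).

(b) Let $J=Dq_0(0)$. Split $\mathbb R^d=\mathcal E_s\oplus\mathcal E_c$ into the invariant subspaces for the eigenvalues with negative and with nonnegative real part, and write $v=v_s+v_c$. Choose $\lambda\in(0,\alpha/16]$ such that the eigenvalues on $\mathcal E_s$ have real part less than $-5\lambda$. There are inner products on the two subspaces with $\langle Jx,x\rangle_s\le-5\lambda|x|_s^2$ and $\langle Jx,x\rangle_c\ge-\lambda|x|_c^2$. For small $h$, these give
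$$|(I+hJ)v_s|_s\le(1-4\lambda h)|v_s|_s,\qquad |(I+hJ)v_c|_c\ge(1-\lambda h)|v_c|_c.$$

Put $|v|_*=|v_s|_s+|v_c|_c$. Shrink the ball $\mathcal C$ of Lemma 5 so that, on its projection to $\mathbb R^d$, (3) holds and $z\mapsto q_0(z)-Jz$ has Lipschitz constant at most $\lambda/4$ in this norm. Let $N$ be given by Lemma 5 with $\bar h=h^*$, where $h^*\le1$ is chosen below.

First, consider a solution that stays in $\mathcal C$, and let $v=q_0(z)$. By (7), for small $h^*$,
$$|v^+-(I+hJ)v|_*\le h\big(\tfrac\lambda2|v|_*+C_2N\big),$$
with $C_2$ independent of $h^*$. For a parameter $\sigma\ge\max\{1,C_2/\lambda\}$, define
$$D=|v_s|_s+\sigma N-|v_c|_c.$$
Constants that depend on $\sigma$ will be written $C_\sigma$. Using (8), and taking $h^*$ small enough that $C\sigma h^*\le\lambda/2$, we find
$$\begin{aligned}D^+&\le(1-4\lambda h)(|v_s|_s+\sigma N)-(1-\lambda h)|v_c|_c+h\big(\tfrac\lambda2+C\sigma h^*\big)|v|_*+C_2hN\\&\le(1-3\lambda h)(|v_s|_s+\sigma N)-(1-2\lambda h)|v_c|_c\\&\le(1-3\lambda h)D.\end{aligned}$$
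Let $E(t)=\mathrm e^{-3\lambda t}|\xi(0)|$. Then $D(t_k)\le C_\sigma E(t_k)$, and hence
$$|\eta(t_k)|\le(C/\sigma)|v(t_k)|+C_\sigma E(t_k).\tag{14}$$

For $t\in[t_k,t_{k+1}]$, (7) and (14) give $|v(t_k)|\le|v(t)|+Ch^*|v(t_k)|+C_\sigma E(t)$. For small $h^*$, this implies $|v(t_k)|\le2|v(t)|+C_\sigma E(t)$. Applying (7) and (14) again, we obtain
$$|\dot z-q_0(z)|+|\eta|\le C(1/\sigma+h^*)|q_0(z)|+C_\sigma E(t)\tag{15}$$
at all times. Fix $\sigma$ large, and then $h^*$ small, so that $C(1/\sigma+h^*)\le\theta/2$. By (3),
$$\dot W\le-\tfrac\theta2|\nabla W||q_0|+C_\sigma E(t)\le-\rho(W)+C_\sigma E(t)$$
for some $\rho\in\mathcal K_\infty$. Lemma 4 with $\mu_2=0$ bounds $z$, and (15) then bounds $\eta$. Thus $|\xi(t)|\le\beta_1(|\xi(0)|,t)$ for some $\beta_1\in\mathcal{KL}$ independent of the schedule.

If the zero-dynamics are exponentially stable, then $J$ is Hurwitz, $v_c=0$, and $D$ is comparable to $|\xi|$ near the origin. With (7), this gives $\beta_1(r,t)=Cr\mathrm e^{-3\lambda t}$.

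Finally, by (a), we can decrease $h^*$ and find $r_0,T>0$ with two properties. Solutions with $|\xi(0)|\le r_0$ stay in $\mathcal C$, and solutions starting in $S$ satisfy $|\xi(t)|\le r_0$ for $t\ge T$. Restart the local estimate at a sample time in $[T,T+1]$. This bounds all solutions from $S$ by a single continuous function $\varsigma(t)$ decreasing to zero, which is exponential when $\beta_1$ is. The claim holds with $\beta(r,t)=\beta_1(r,t)+r\varsigma(t)/r_0$. ∎

As an illustration, consider the following variant of the example in [1]:
$$\dot\eta_1=\eta_2,\qquad\dot\eta_2=10\sin\eta_1+z+u,\qquad\dot z=\eta_1-z^3.$$
Its zero-dynamics are not exponentially stable, but they satisfy the angle condition, and the $z$-subsystem is ISS. By Theorem 1 and Remark 3, the controller (CLF-QCQP) asymptotically stabilizes the origin, and its region of attraction contains any given compact set once the periods are small enough.

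*Remark 4.* Regularity cannot be dropped from (b), even for linear plants. Take $\dot\eta=2\eta+u$ and $\dot z=-z$, with $A_{\rm cl}=-1$, $P=1$, $Q=2$, and $c=1/2$. For $|\eta|\le h$, choose $u$ so that the Euler prediction equals $-\sqrt{1-h}\,\eta$, and elsewhere take $u=-3\eta$. This is a CLF family. For $|\eta|\le h$, the exact solution satisfies
$$|\eta^+|=\Big(\frac{\mathrm e^{2h}-1}{2h}\big(1+\sqrt{1-h}\big)-1\Big)|\eta|\ge(1+h-h^2)|\eta|.$$
The origin is therefore unstable for every constant period $h\in(0,1)$.

## V. Limits of Sampled-Data Control

We now show that the angle condition cannot be weakened. When it fails, (4) has solutions that violate asymptotic stability for every $\varepsilon>0$. We build a plant in which the output error caused by the hold pulls $z$ toward such solutions.

Suppose for the moment that the zero-dynamics are asymptotically stable, and that $q_0$ is $1$-Lipschitz on a closed ball $\mathcal B$ about the origin inside their region of attraction. The speed $s(z)=|q_0(z)|$ is then $1$-Lipschitz, and $0<s(z)\le|z|$ on $\mathcal B\setminus\{0\}$. Set $\tau=1/20$ and $\kappa=1/3200$.

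**Definition 5** (*Curves, Loops, and Rays*). An *$\varepsilon$-curve* is a locally Lipschitz map $\zeta$ from an interval to $\mathcal B\setminus\{0\}$ whose *error* $e=(\dot\zeta-q_0(\zeta))/s(\zeta)$ satisfies $|e|\le\varepsilon$ almost everywhere. It is a *loop* if it is periodic, and a *ray* if its domain has the form $(-\infty,b]$.

Along an $\varepsilon$-curve with $\varepsilon\le1$, both $\log s(\zeta)$ and $\log|\zeta|$ are $2$-Lipschitz. Hence, for $\varepsilon\le1/10$ and almost every $t'$ with $|t'-t|\le\tau$,
$$|\dot\zeta(t')-q_0(\zeta(t))|\le(2\tau+\varepsilon)\mathrm e^{2\tau}s(\zeta(t))\le\tfrac14s(\zeta(t)).\tag{16}$$

For the pull to be Lipschitz, different strands of the curves must be separated in proportion to their errors. The following lemma arranges this:

**Lemma 6.** *Suppose the angle condition fails. Then there is a finite or countable family of $\delta_j$-curves $\zeta_j$ in $\frac12\mathcal B$, with $0<\delta_j\le1/10$, such that any two points $x=\zeta_i(t)$ and $x'=\zeta_j(t')$ satisfy*
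$$|x-x'|\ge4\kappa\max\{\delta_is(x),\delta_js(x')\},\tag{17}$$
*unless $i=j$ and $|t-t'|\le\tau$ (modulo the period, for a loop). Moreover, one of the following holds:*

- **(L)** *The family is a sequence of loops with $\delta_j\to0$ and $\max|\zeta_j|\to0$.*
- **(R)** *The family consists of rays that tend to $0$ as $t\to-\infty$. For every $\bar\varepsilon>0$, some $\zeta_j$ restricts to an $\varepsilon$-ray with $0<\varepsilon\le\min\{\bar\varepsilon,\delta_j\}$.*

To show that the output is rarely small, we use the classical sublevel set estimate of van der Corput type:

**Lemma 7.** *If $\ddot\psi\ge\mu_1>0$ on a compact interval, then the set $\{|\psi|\le\mu_2\}$ has measure at most $4\sqrt{\mu_2/\mu_1}$.*

Call an input *$h$-held* if it is constant on each interval of some schedule whose periods are all at least $h$. Its values are unrestricted. Our second main result applies to all such inputs, however they are generated.

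**Theorem 2.** *Let $q_0$ be $C^1$ near $0\in\mathbb R^d$ with $q_0(0)=0$, and suppose the angle condition fails. Then there is a globally Lipschitz map $\varphi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $\varphi(0,z)=0$ such that the plant*
$$\dot\eta=z+u,\qquad\dot z=q_0(z)+\varphi(\eta,z),\qquad \eta,u\in\mathbb R^d,\tag{18}$$
*has one of the following properties for every $h>0$:*

1. *There are initial states arbitrarily close to the origin from which no $h$-held input gives convergence to the origin.*
2. *There are $r>0$ and initial states arbitrarily close to the origin from which every $h$-held input leads to $|z|\ge r$.*

*In particular, no zero-order hold controller with periods bounded below asymptotically stabilizes (18).*

*Proof.* If the zero-dynamics are not asymptotically stable, take $\varphi=0$. Otherwise let $L$ be a Lipschitz constant of $q_0$ on $\mathcal B$. If $\tilde\varphi$ works for $q_0/L$, then rescaling time and $\eta$ shows that $L\tilde\varphi(L\eta,z)$ works for $q_0$. We may therefore assume $L=1$ and apply Lemma 6.

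*Construction of $\varphi$.* Let $\mathcal T$ be the set of points of the form
$$z=x+y,\qquad x=\zeta_j(t),\qquad y\perp q_0(x),\qquad |y|\le\kappa\delta_js(x).$$
Consider two such representations $z=x+y$ and $z'=x'+y'$. If (17) holds, then $|y|+|y'|\le|x-x'|/2$, and so $|y-y'|\le|z-z'|$.

Otherwise the points lie on the same curve, at times we may take to satisfy $\Delta=t'-t\in[0,\tau]$. Put $v=q_0(x)$ and $v'=q_0(x')$. By (16), $|x'-x-\Delta v|\le\Delta|v|/4$. Since $|y'|\le|v|/5$ and $|v-v'|\le|x-x'|$,
$$\langle z'-z,v\rangle=\langle x'-x,v\rangle+\langle y',v-v'\rangle\ge\tfrac12\Delta|v|^2.\tag{19}$$
Thus $\Delta|v|\le2|z-z'|$ and $|y-y'|\le4|z-z'|$.

It follows that $y=Y(z)$ is a well-defined Lipschitz function on $\mathcal T$. Extend $Y$ to a Lipschitz function on $\mathbb R^d$, and set $M=12/\kappa$. Let $\varphi(\eta,z)$ be the projection of $-MY(z)$ onto the closed ball of radius $|\eta|$ about the origin. This map is globally Lipschitz and vanishes at $\eta=0$.

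*Motion near a curve.* We may assume $h\le\tau/2$. By Lemma 6, there is an $\varepsilon$-loop or $\varepsilon$-ray $\zeta$, equal to some $\zeta_j$ or a restriction of it, with
$$\varepsilon\le\delta_j,\qquad32\sqrt\varepsilon\le h,\qquad384\sqrt\varepsilon<\kappa.\tag{20}$$
Start (18) at $(0,\zeta(\vartheta_0))$, with $\vartheta_0$ interior to the domain of $\zeta$, and apply any $h$-held input. We follow the representation
$$z(t)=x(t)+y(t),\quad x=\zeta(\vartheta(t)),\quad y\perp v\triangleq q_0(x),\quad\nu\triangleq|y|/|v|<\kappa\varepsilon.$$

Suppose it holds at some time, with $\vartheta$ interior. The computation in (19) shows that $\vartheta'\mapsto\langle z-\zeta(\vartheta'),q_0(\zeta(\vartheta'))\rangle$ changes sign strictly at $\vartheta$. By the intermediate value theorem, the representation persists for nearby times, and by (19) the function $\vartheta(t)$ is locally Lipschitz.

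Almost everywhere we have
$$|\dot x-\dot\vartheta v|\le\varepsilon|\dot\vartheta||v|,\qquad|\dot v|\le|\dot x|,\qquad|\dot z-v|\le(1+M)|y|\le13\varepsilon|v|.$$
Differentiating $\langle y,v\rangle=0$ gives $|1-\dot\vartheta|\le13\varepsilon+2\varepsilon|\dot\vartheta|$, so $\dot\vartheta\in[\frac12,2]$. The representation therefore continues until $\nu$ reaches $\kappa\varepsilon$ or $\vartheta$ reaches the end of the ray.

Where $y\ne0$, orthogonality gives
$$\tfrac{d}{dt}|y|\le|y|+2\varepsilon|v|-\min\{M|y|,|\eta|\}.$$
Since $|\dot v|\le3|v|$ and $4\nu\le\varepsilon$, we obtain
$$\dot\nu\le3\varepsilon-\min\{M\nu,\ |\eta|/|v|\}.$$
Call a time *bad* if $|\eta|<6\varepsilon|v|$. While $\nu\ge\kappa\varepsilon/2$, we have $\dot\nu\le3\varepsilon$ at bad times and $\dot\nu\le-3\varepsilon$ at the other times.

*Measure of the bad times.* Divide the hold intervals into pieces with lengths in $[h,2h]$. Consider the part of one piece on which the representation holds, and let $z_*$ be the value of $z$ at its left endpoint. There $\ddot\eta=\dot z$, and $z$ is a $\frac1{10}$-curve. By (16), the function
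$$\psi=\langle\eta,q_0(z_*)\rangle/s(z_*)^2$$
satisfies $\ddot\psi\ge3/4$. Since $|v|\le2s(z_*)$ on the piece, bad times satisfy $|\psi|\le12\varepsilon$. By Lemma 7, their measure in each piece is at most $16\sqrt\varepsilon$.

Suppose $\nu$ reaches $\kappa\varepsilon$. Consider the interval, of length $T$, from the last preceding time at which $\nu=\kappa\varepsilon/2$. It meets at most $T/h+2$ pieces. By (20),
$$\frac{\kappa\varepsilon}2\le3\varepsilon\Big(32\sqrt\varepsilon\Big(\frac Th+2\Big)-T\Big)\le192\,\varepsilon^{3/2}<\frac{\kappa\varepsilon}2,$$
a contradiction. Hence $\nu$ never reaches $\kappa\varepsilon$, and $|z|\ge|\zeta(\vartheta)|/2$ throughout.

In case (L), the solution stays away from the origin forever. The loop can be chosen arbitrarily small, which gives property 1. In case (R), $\vartheta$ reaches the endpoint $b$ of the ray in finite time, and then $|z|\ge|\zeta(b)|/2$. Letting $\vartheta_0\to-\infty$ gives property 2. ∎

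Together, the two theorems give a characterization:

**Corollary 1.** *For a $C^1$ vector field $q_0$ near the origin with $q_0(0)=0$, the following are equivalent:*

1. *The angle condition holds.*
2. *For every plant with these zero-dynamics near the origin and with $g$ of constant rank, (CLF-QCQP) is locally asymptotically stabilizing for all schedules with sufficiently small periods.*
3. *Every such plant is locally asymptotically stabilized by some zero-order hold controller with periods bounded below.*

*Proof.* Theorem 1 and Remark 3 show that 1 implies 2. A constant period shows that 2 implies 3. Theorem 2 shows that 3 implies 1. ∎

The obstruction also occurs in polynomial plants with a single input. Consider
$$\dot\eta=z_1+u,\qquad\dot z=\begin{bmatrix}0&-1\\1&0\end{bmatrix}z+(\eta^2-|z|^4)z,$$
whose zero-dynamics are globally asymptotically stable. The vector $z$ rotates at unit rate, and $r=|z|$ satisfies $\dot r/r=\eta^2-r^4$. Suppose an $h$-held input drives a solution with $z(0)\neq0$ to the origin.

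On a late time window of length $2\pi$, we then have $r=(1+o(1))r_*$, where $r_*$ is the value at the start of the window. The window contains an interval of length $\min\{h,1\}/2$ on which $u$ is constant and $|z_2|\ge r/2$. On that interval $|\ddot\eta|=|\dot z_1|\ge r_*/4$. Lemma 7 gives $\int\eta^2\ge c_hr_*^2$ over the window, with $c_h>0$ depending only on $h$, whereas $\int r^4=O(r_*^4)$. Thus $r$ increases across every late window, a contradiction.

## VI. Conclusions

For locally Lipschitz normal forms with $C^1$ zero-dynamics and constant rank actuation, the angle condition is exactly the property of the zero-dynamics that guarantees asymptotic stabilizability at a fixed sample period. Whenever it holds, the QCQP controller of [1] achieves this. The necessity statement concerns the class of plants with given zero-dynamics, and an individual plant may be stabilizable when the condition fails. The plant in Theorem 2 is Lipschitz and has $d$ inputs. We do not know whether it can always be chosen continuously differentiable or with a single input.

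## Proofs of Lemmas

*Proof of Lemma 1.* If (3) holds, then $\dot W\le-\frac\theta2|\nabla W||q_0|$ along (4) with $\varepsilon=\theta/2$, and the right side is negative for $z\ne0$. Conversely, applying (2) to (4) gives $\langle\nabla V,q_0\rangle+\varepsilon|\nabla V||q_0|\le-V$. This yields (3) with $W=V$ and $\theta=\varepsilon$. ∎

*Proof of Lemma 2.* In case 1, use a quadratic Lyapunov function for the Hurwitz matrix $J$. In case 2, use the given $W$. In case 3, $q_k$ has a $C^1$ strict Lyapunov function $W$ that is homogeneous of some degree $l>1$ [17]. Near the origin, both $-\langle\nabla W,q_0\rangle$ and $|\nabla W||q_0|$ are then comparable to $|z|^{k+l-1}$.

In case 4, choose linear coordinates $z=(x,y)$ with $x$ scalar and $J=\operatorname{diag}(0,H)$. We can arrange that $\langle Hy,y\rangle\le-\mu|y|^2$ for some $\mu>0$. By the implicit function theorem, the $y$-component of $q_0$ vanishes on a $C^1$ curve $y=\pi(x)$ with $\pi'(0)=0$. Let $r(x)$ be the $x$-component on this curve, and put $w=y-\pi(x)$ and $\Sigma=|r(x)|+\mu|w|$. Then $q_0=(r(x),Hw)+o(1)|w|$ as $z\to0$. For small $\varepsilon$, solutions of (4) near the origin therefore satisfy
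$$|\dot x-r(x)|\le\Sigma/4,\qquad\tfrac d{dt}|w|\le-\mu|w|+\Sigma/4.$$
The origin is an isolated equilibrium, so $r(x)\ne0$ for small $x\ne0$. If $xr(x)>0$ on one side of $0$, then on that side $|x|-|w|$ increases wherever it is positive, contradicting asymptotic stability. Hence $xr(x)<0$, and $\frac d{dt}(|x|+|w|)\le-\Sigma/2$. As $\Sigma$ is positive definite, Lemma 1 applies.

Finally, suppose $J$ has a nonzero purely imaginary eigenvalue. Then $\dot z=Jz$ has arbitrarily small periodic orbits on which $|Jz|$ is comparable to $|z|$. For any $\varepsilon>0$, the sufficiently small ones solve (4). By Lemma 1, the angle condition fails. ∎

*Proof of Lemma 3.* The definition of $\mathcal U_h$ gives $\|\eta+hp\|_P\le(1-\alpha h)\|\eta\|_P$. Convexity and the triangle inequality then give (5). On a compact neighborhood of $\mathcal C$, the vector fields with held input $k_h(\xi)$ are bounded and Lipschitz, uniformly in $\xi\in\mathcal C$ and small $h$. The solution therefore stays in this neighborhood on $[0,h]$, and Grönwall's inequality gives $|\xi(t)-\xi|\le2t|(p,q(\xi))|$. Integrating once more and using $|q(\xi)-v|\le C|\eta|$ gives (6). Substituting (5) in (6) gives (7). ∎

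*Proof of Lemma 4.* The function $y=x+(2\mu_1/\lambda)\mathrm e^{-\lambda t}$ satisfies $\dot y\le-\tilde\rho(y)+\mu_2$, where $\tilde\rho(y)=\min\{\rho(y/2),\lambda y/4\}$. The set $\{y\le\tilde\rho^{-1}(2\mu_2)\}$ is forward invariant, and outside it $\dot y\le-\tilde\rho(y)/2$. This scalar inequality gives a $\mathcal{KL}$ bound depending only on $\tilde\rho$ [18, Lemma 4.4]. ∎

*Proof of Lemma 6.* Let $V$ satisfy (2) for the zero-dynamics. Along an $\varepsilon$-curve, $\dot V\le-V+C\varepsilon$. Loops and rays are bounded and defined for all sufficiently negative times, so $V\le C\varepsilon$ on them. They therefore shrink uniformly to the origin as $\varepsilon\to0$. Fix $\varepsilon_*\le1/20$ such that all $2\varepsilon_*$-loops and $2\varepsilon_*$-rays lie in $\frac12\mathcal B$.

Put $\kappa_0=16\kappa=1/200$. Since $s$ is $1$-Lipschitz, for $0<\mu\le1$ we have
$$|x-x'|\ge\mu\min\{s(x),s(x')\}\ \Longrightarrow\ |x-x'|\ge\tfrac\mu2\max\{s(x),s(x')\}.\tag{21}$$
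We will repeatedly move the initial point of a curve as follows.

**Claim 1.** *Let $\zeta:[a,a+\tau]\to\frac12\mathcal B$ be a $\frac1{10}$-curve with error $e$, and let $I\subset[a,a+\tau]$ have measure $\tau/4$. Let $0<\varepsilon\le1/10$ and $|x-\zeta(a)|\le\kappa_0\varepsilon s(\zeta(a))$. Then there is a curve on the same interval from $x$ to $\zeta(a+\tau)$ whose error has norm at most $|e|+\varepsilon\mathbf 1_I$.*

To prove the claim, write $s_0=s(\zeta(a))$ and $y=\tilde\zeta-\zeta$. Starting from $\tilde\zeta(a)=x$, solve
$$\dot{\tilde\zeta}=q_0(\tilde\zeta)+s(\tilde\zeta)\big(e-\varepsilon\mathbf 1_I\,y/|y|\big)$$
until $y$ vanishes, and set $\tilde\zeta=\zeta$ afterwards. While $y\ne0$,
$$\tfrac d{dt}|y|\le2|y|-\varepsilon\mathbf 1_Is(\tilde\zeta).$$
Hence $|y|\le2\kappa_0\varepsilon s_0$, which keeps $\tilde\zeta$ in $\mathcal B\setminus\{0\}$ with $s(\tilde\zeta)\ge s_0/2$. If $y$ never vanished, we would have
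$$|y(a+\tau)|\le\big((1+4\tau)\kappa_0-\tau/8\big)\varepsilon s_0<0.$$
This proves the claim.

*Case 1: $\varepsilon$-loops exist for every $\varepsilon>0$.* Fix $\varepsilon\le\varepsilon_*$. Let $\mathcal L$ be the class of $2\varepsilon$-loops, each with a specified period, for which the times in one period with $|e|>\varepsilon$ have measure at most $\tau/2$. This class is nonempty. Choose $\zeta\in\mathcal L$ whose period $T$ exceeds the infimum of the periods in $\mathcal L$ by less than $\tau$.

Suppose that $t+\tau\le t'\le t+T-\tau$ and
$$|\zeta(t)-\zeta(t')|\le\kappa_0\varepsilon\min\{s(\zeta(t)),s(\zeta(t'))\}.$$
On one of the intervals $[t,t']$ and $[t',t+T]$, call it $[a,b]$, the times with $|e|>\varepsilon$ have measure at most $\tau/4$. Choose $I\subset[a,a+\tau]$ of measure $\tau/4$ on which $|e|\le\varepsilon$, and apply Claim 1 with $x=\zeta(b)$. This closes $\zeta|_{[a,b]}$ into a member of $\mathcal L$ with period at most $T-\tau$, a contradiction.

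By (21), $\zeta$ satisfies (17) with $\delta=2\varepsilon$. Choose such loops successively, with $\delta_j\to0$ and $\max|\zeta_{j+1}|\le\frac12\min|\zeta_j|$. Since $s(z)\le|z|$, (17) also holds between different loops. This gives (L).

*Case 2: for some $\varepsilon_0\le\varepsilon_*$ there is no $2\varepsilon_0$-loop.* By Claim 1, every $\varepsilon_0$-curve in $\frac12\mathcal B$ satisfies
$$|\zeta(t')-\zeta(t)|>\kappa_0\varepsilon_0s(\zeta(t))\qquad\text{for }t'\ge t+\tau.\tag{22}$$
Such a curve has no nonzero accumulation point as $t\to\pm\infty$, so it tends to $0$ at any infinite end of its domain. For $\varepsilon\le\varepsilon_0$, Lyapunov stability of (4) would thus imply asymptotic stability. By Lemma 1, (4) is unstable for every such $\varepsilon$.

For each such $\varepsilon$, there are therefore $\varepsilon$-curves from points arbitrarily close to $0$ to a fixed sphere in $\mathcal B$. Their durations tend to infinity, because $\log|\zeta|$ is $2$-Lipschitz. Shift them to end at time $0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$. The limit avoids the origin by the same Lipschitz bound, and it solves (4) because this inclusion is continuous with compact convex values. We thus obtain $\varepsilon_j$-rays $\zeta_j$ on $(-\infty,0]$, where $\varepsilon_j=2^{-j}\varepsilon_0$ and $j\ge1$.

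For $j>i$, say that $j$ *feeds* $i$ if, for every $T$, there are $t,t'\le-T$ with
$$|\zeta_j(t')-\zeta_i(t)|\le\kappa_0\varepsilon_is(\zeta_i(t)).\tag{23}$$

Suppose first that infinitely many indices are fed by no index, and keep only those. For kept indices $i<j$, there is a $T$ such that (23) fails for all $t,t'\le-T$. It also fails for $t\in[-T,0]$ and $t'$ sufficiently negative, since $\zeta_j(t')\to0$. Each $j$ has finitely many predecessors, so we can restrict $\zeta_j$ to a shorter ray on which (23) fails for all kept $i<j$ and all $t$. Then (21) and (22) give (17) with $\delta_j=\varepsilon_j$, and (R) holds.

Otherwise there is a sequence $j_1<j_2<\cdots$ in which $j_{n+1}$ feeds $j_n$. Set $b_1=0$. Successively choose $a_n\le b_n-1$ and $b_{n+1}$ such that (23) holds for the points $\zeta_{j_n}(a_n)$ and $\zeta_{j_{n+1}}(b_{n+1})$. By Claim 1, the arc $\zeta_{j_n}|_{[a_n,b_n]}$ can be changed into a $2\varepsilon_{j_n}$-curve that has the same final point and starts at $\zeta_{j_{n+1}}(b_{n+1})$.

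These arcs each last at least one unit of time. Concatenated backward in time, they form a single $\varepsilon_0$-ray whose error tends to zero as $t\to-\infty$. It lies in $\frac12\mathcal B$ by the choice of $\varepsilon_*$. By (21) and (22), this ray alone satisfies (17) and (R) with $\delta=\varepsilon_0$. ∎

*Proof of Lemma 7.* If the set has measure $l>0$, it contains three points whose consecutive gaps are at least $l/2$. The second divided difference of $\psi$ at these points is at least $\mu_1/2$ and at most $8\mu_2/l^2$. ∎
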